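# Optimal rates and confidence intervals valid for every continuous noise in linear regression at random times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear trend observed at $N$ random times, with residuals that are increments of a continuous path. The least square estimator is known to have an error of order $1/N$, with a limit that depends on the unknown path. For fractional Brownian noise and negatively superadditive dependent gaps we find the optimal rate, which is polynomially faster for every Hurst index $H>1/2$. We then construct an explicit confidence interval that is valid for every sample size and every continuous noise independent of the times. Under a density condition on the gaps, its length adapts optimally to the regularity of the noise. For $H\ge1/2$ it attains the best rate available when the law of the noise is known. We also find the optimal length when the times may depend on the noise to a bounded degree.

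## 1. Introduction

The subject of this paper is the accuracy with which the slope $a$ can be recovered in the model

$$Y_i=a\tau_i+\varepsilon_i,\qquad \varepsilon_i=W_{\tau_i}-W_{\tau_{i-1}},\qquad 1\le i\le N. \tag{1.1}$$

Here $0=\tau_0<\tau_1<\cdots$ are random times whose gaps have mean $1/N$, and $W$ is a continuous process or function.

Araya et al. [2, 3] prove that the least square estimator (LSE) $\hat a_N$ is strongly consistent under renewal and jittered sampling when $W$ is a long memory fractional Brownian motion $B^H$. Roa et al. [14] obtain its limit law for Brownian noise. Bertin, Torres and Viitasaari [5] allow negatively superadditive dependent (NSD) gaps and an arbitrary continuous $W$. Assuming a moment of order greater than two for the gaps, they show that almost surely

$$N(\hat a_N-a)\to3\int_0^1(W_1-W_s)\,ds. \tag{1.2}$$

This leaves two questions. Is $N$ the best rate? And since the limit in (1.2) is unknown, can one give an error bound for $a$ without modelling $W$?

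Results for fixed designs suggest the answers yes and no. On a regular grid, the LSE of a polynomial trend under long memory loses only a constant factor (Yajima [16]). Confidence intervals that are valid over a large nuisance class usually cannot be much shorter at its smooth members (Low [12], Armstrong and Kolesár [4]). The closest results in the other direction come from spatial statistics. Gilbert et al. [10] and Datta and Stein [6] show that a slope can be estimated consistently when the regressor is rough enough compared with the confounder. These consistency results assume regularity of the confounder.

We show that random times reverse both answers.

1. For fractional Brownian noise we determine the optimal rate under NSD sampling. For Poisson times and $H>1/2$ it is $N^{2H}$.
2. For any sampling law with a known density, we give a finite sample confidence interval that is valid for every $W$.
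3. Under a condition on that density, the interval has the shortest possible order of length for all $H\in(0,1)$ at once. For $H\ge1/2$, complete ignorance of the noise costs only a constant factor.
4. We solve the same problem when $W$ influences the times in an unknown but bounded way.

The faster rates are possible because the noise in (1.1) shrinks with the gap while the signal does not. For the intervals, we complete two consecutive observation times by a third, unobserved time, in such a way that any two of the three determine the remaining one. The observed gap is then a randomly chosen side of a triangle, and the increments of any function around a triangle sum to zero.

We borrow several tools. We invert a test as Anderson and Rubin [1] do, and use a self-normalised inequality in the spirit of Efron [9] and Pinelis [13]. Our model of bounded dependence follows Rosenbaum [15]. The lower bound for that model adapts the Laplace mechanism and the dyadic counter of differential privacy [7, 8].

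Section 2 gives the assumptions, the intervals and the main results. Examples are in Section 3, and all proofs are in Section 4.

## 2. Estimation and confidence intervals with random time observations

Write $t_i=\tau_i-\tau_{i-1}$ and $\xi_i=Nt_i$. The first two hypotheses concern a single gap.

- $(H_1)$ The $\xi_i$ are positive and have a common distribution function $F$, not depending on $N$, with mean $1$ and variance in $(0,\infty)$.
- $(H_2)$ Either $F(x)\asymp x^\beta$ on $(0,1]$ for some $\beta\in(0,\infty)$, or $\mathbb E\xi_1^{-2}<\infty$ and we put $\beta=\infty$.

**Definition 2.1** (Hu [11]). A function $\phi$ on $\mathbb R^N$ is superadditive if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$. A vector $\xi$ is NSD if $\mathbb E\phi(\xi)\le\mathbb E\phi(\xi^*)$ for all such $\phi$ for which the expectations exist, where $\xi^*$ has independent coordinates and the same marginals.

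- $(H_3)$ The vector $(\xi_1,\dots,\xi_N)$ is NSD.

For $H\in(0,1)$ define

$$\rho_N=\begin{cases}N^{H+1/2},&\beta>2H,\\ N^{H+1/2}\sqrt{\log N},&\beta=2H,\\ N^{H+H/\beta},&\beta<2H,\end{cases}\qquad r_N=N\vee\rho_N .$$

Some bounds will be stated for noises that satisfy, as $\sigma B^H$ does,

$$\mathbb E|W_t-W_s|^2\le\sigma^2|t-s|^{2H}\qquad(s,t\ge0). \tag{2.1}$$

**The third point.** Suppose that, given $W$, the times have a density $p_W$. Let $n=\lfloor N/3\rfloor$. For $j\le n$, block $j$ consists of the gaps $3j-2$, $3j-1$ and $3j$. Let $u<v$ be the relative positions of $\tau_{3j-2}$ and $\tau_{3j-1}$ in $[\tau_{3j-3},\tau_{3j}]$. If $u_r,v_r$ are their ternary digits, let $u\star v$ be the number with digits $-(u_r+v_r)\bmod3$. This is the usual rule for the third point of a line over the field with three elements. Almost surely $u,v,u\star v$ are distinct, and any two of them give the third by the same rule.

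Let $s_{j1}<s_{j2}<s_{j3}$ be the three corresponding times, and put $d_j=N(s_{j3}-s_{j1})$. Let $K_j\in\{1,2,3\}$ be the index of the one that is not an observation time. Let $\mathcal G$ be generated by all the triples, the times $\tau_{3j}$, and the times $\tau_i$ with $i>3n$. Given $\mathcal G$, each $k\in\{1,2,3\}^n$ determines a vector of times $\tau^k$. Lemma 4.1 shows that

$$\mathbb P(K=k\mid\mathcal G,W)=\frac{p_W(\tau^k)}{\sum_{k'}p_W(\tau^{k'})}. \tag{2.2}$$

We need known $\mathcal G$-measurable numbers $\theta_j\ge0$ such that

$$\mathbb P\big(K_j=k\mid\mathcal G,W,(K_l)_{l\ne j}\big)\ge\theta_j,\qquad k=1,2,3. \tag{2.3}$$

If the times are independent of $W$ and have a known density, one may take the minimum of the left side over all configurations. Only the middle observation of each block is used. We write $\bar Y_j,\bar\tau_j,\bar\varepsilon_j$ for $Y_{3j-1},\tau_{3j-1},\varepsilon_{3j-1}$, and put $J=\{j:n/2<j\le n\}$. Fix $\alpha\in(0,1)$.

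**A set based on the smallest triples.** List the $j\in J$ with $s_{j3}\le\frac54s_{j1}$ as $j_1,j_2,\dots$, in increasing order of $d_j$. Let $m$ be the first index with $\prod_{r=2}^m(1-\theta_{j_r})\le\alpha$. Let $Z_-$ and $Z_+$ be the smallest and largest of the ratios $\bar Y_{j_r}/\bar\tau_{j_r}$, $r\le m$. Set

$$\mathcal C^\circ=\big[Z_--3(Z_+-Z_-),\ Z_++3(Z_+-Z_-)\big],$$

and $\mathcal C^\circ=\mathbb R$ if there is no such $m$.

**A set based on all triples.** Suppose that the times are independent of $W$ and have a known density. Let $\pi_j$ be the conditional probability of the observed value of $K_j$ given $\mathcal G,K_1,\dots,K_{j-1}$. Put $\eta_j=(-1)^{K_j+1}\theta_j/\pi_j$, so that $|\eta_j|\le1$. For $\mathcal G$-measurable weights $w_j$ and $z=\sqrt{12\log(2/\alpha)}$, set

$$\mathcal C(w)=\Big\{b:\ \Big|\sum_jw_j\eta_j(\bar Y_j-b\bar\tau_j)\Big|\le z\Big(\sum_jw_j^2(\bar Y_j-b\bar\tau_j)^2\Big)^{1/2}\Big\}.$$

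To bound the size of these sets we use two more hypotheses. Let $\Gamma\ge1$. Let $F$ have a density $f$ that is bounded above and away from zero on compact subsets of $(0,1]$, with $f(x)\asymp x^{\beta-1}$ on $(0,1]$ if $\beta<\infty$. When $(H_1)$ is not assumed, $F$ is just a reference law with mean $1$.

- $(H_4)$ Given $W$, the vector $\xi$ has a density $\psi(x)\prod_if(x_i)$, where $\psi(x')\le\Gamma\psi(x)$ whenever $x$ and $x'$ have the same sum and differ in one block only.
- $(H_5)$ Given $W$ and the earlier blocks, the three $\xi_i$ of each block have a density at least $\Gamma^{-1}f(x_1)f(x_2)f(x_3)$ on $(0,1]^3$.

Let $\phi_{jk}$ be the product of the values of $f$ at the three rescaled gaps of block $j$ when $K_j=k$. Under $(H_4)$ we always take

$$\theta_j=\frac{\min_k\phi_{jk}}{\Gamma(\phi_{j1}+\phi_{j2}+\phi_{j3})},$$

which satisfies (2.3) by (2.2). Finally, let

$$w^{(1)}(x)=1_{x\le1},\qquad w^{(2)}(x)=\frac{1_{x\le1}}{F(x)\vee N^{-1}},\qquad w_j^{(i)}=w^{(i)}(d_j)1_{j\in J}.$$

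Our interval $\mathcal C_N$ is the closed convex hull of $\mathcal C^\circ\cap\mathcal C(w^{(1)})\cap\mathcal C(w^{(2)})$, each set being computed with $\alpha/3$ in place of $\alpha$. It uses no information about $W$. We write $R(\mathcal C)=\sup_{b\in\mathcal C}|b-a|$, with $R(\emptyset)=0$. The length $|\mathcal C|$ of an interval is at most $2R(\mathcal C)$.

The main results are the following four theorems.

**Theorem 2.2.** *Assume $(H_1)$ to $(H_3)$, and let $W=B^H$ be independent of the times. Then the generalised least square estimator has error $O_{\mathbb P}(1/r_N)$. Moreover, with the infimum taken over all estimators,*

$$\lim_{c\to0}\ \liminf_{N\to\infty}\ \inf_{\tilde a}\ \sup_a\ \mathbb P_a\big(|\tilde a-a|\ge c/r_N\big)=1 .$$

**Theorem 2.3.** *Suppose that the times have a density given $W$ and that (2.3) holds. For every $N$ and every continuous $W$, we have $\mathbb P(a\in\mathcal C^\circ)\ge1-\alpha$. If the times are independent of $W$, the same holds for each $\mathcal C(w)$ and for $\mathcal C_N$.*

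**Theorem 2.4.** *Assume $(H_1)$ to $(H_3)$, and let the times be independent of $W$.*

*(i) Under $(H_4)$ and $(H_5)$, $R(\mathcal C_N)=o_{\mathbb P}(N^{-1/2})$ for every continuous $W$. If $W$ satisfies (2.1), then $R(\mathcal C_N)=O_{\mathbb P}(\sigma/\rho_N)$.*

*(ii) Let $\mathcal C'_N$ be any intervals with coverage at least $1-\alpha$ for every $a$ and every deterministic continuous noise. Then, for $W=B^H$,*

$$\lim_{c\to0}\ \liminf_{N\to\infty}\ \mathbb P\big(|\mathcal C'_N|\ge c/\rho_N\big)\ge1-2\alpha .$$

For $H\ge1/2$ we have $\rho_N=r_N$, so $\mathcal C_N$ attains the parametric rate of Theorem 2.2.

In the last theorem the times may depend on $W$, and only $f$ and $\Gamma$ are known. Let $\omega_W$ be the modulus of continuity of $W$ on $[0,\tau_N]$.

**Theorem 2.5.** *Let $\beta<\infty$.*

*(i) Under $(H_4)$ and $(H_5)$, $R(\mathcal C^\circ)=O_{\mathbb P}\big(\omega_W(N^{-1-1/\beta})\big)$. If also $(H_1)$ holds and $W$ is independent of the times and satisfies (2.1), then $R(\mathcal C^\circ)=O_{\mathbb P}(\sigma N^{-H-H/\beta})$.*

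*(ii) Let $\Gamma>1$, and let $\mathcal C'_N$ have coverage at least $1-\alpha$ for every $a$ and every joint law satisfying $(H_4)$. For each $H\in(0,1)$ there is a continuous $W$ satisfying (2.1) such that, when the $\xi_i$ are i.i.d. with density $f$ and independent of $W$,*

$$\lim_{c\to0}\ \liminf_{N\to\infty}\ \mathbb P\big(|\mathcal C'_N|\ge cN^{-H-H/\beta}\big)\ge1-2\alpha .$$

**Remark 2.6.** In the setting of Theorem 2.4(i), let $\tilde a_N$ be the point of $\mathcal C_N$ nearest to the LSE, or the LSE itself if $\mathcal C_N$ is empty. With probability at least $1-\alpha$,

$$|\tilde a_N-a|\le\min\{|\hat a_N-a|,\ R(\mathcal C_N)\}.$$

Summation by parts gives $\hat a_N-a=O_{\mathbb P}(1/N)$, so under (2.1) the right side is $O_{\mathbb P}(1/r_N)$. On this event, one estimator is at least as accurate as the LSE for every $W$ and has the optimal rate for every $H$.

**Remark 2.7.** Theorem 2.4(i) needs more than $(H_1)$ to $(H_3)$. Take $\xi_{2i-1}=1+X_i$ and $\xi_{2i}=1-X_i$, with $X_i$ independent and uniform on $[-\frac14,\frac14]$. These gaps are NSD. Yet for $H\ge1/2$, Theorem 2.4(ii) holds with $N^{H-1/2}$ in place of $\rho_N$. Under Brownian noise, no interval valid for all $W$ shrinks at all. The same applies to every design with $|N\tau_i-i|\le\frac14$, including the regular grid.

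**Remark 2.8.** The proofs of Theorems 2.2 to 2.4 are unchanged for $\lfloor N/2\rfloor$ or $2N$ observations. Under $(H_1)$ and $(H_3)$, the number of times in $[0,1]$ lies between these with probability tending to one. So the rates also hold for the observation window $[0,1]$ used in [5]. The coverage of $\mathcal C(w)$ uses only that the residuals at the true parameter are the $\varepsilon_i$. It therefore extends to models with an intercept, an autoregressive term or a nonlinear trend.

## 3. Examples

**Poisson times.** Here $\beta=1$, $\theta_j=\pi_j=1/3$ and $\eta_j=\pm1$. The sign is negative exactly when the first ternary digits at which $u$ and $v$ differ are $0$ and $2$. Since $(2/3)^8<0.05$, the 95% interval $\mathcal C^\circ$ uses nine responses. For $H>1/2$ its length is $O_{\mathbb P}(N^{-2H})$, which is negligible compared with the error of the LSE computed from all $N$ responses.

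The table collects the orders. The first two rows refer to $W=B^H$, and the last two to the worst case in (2.1).

| | $H<1/2$ | $H=1/2$ | $H>1/2$ |
|---|---|---|---|
| LSE | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |
| Best estimator, noise law known | $N^{-1}$ | $(N\sqrt{\log N})^{-1}$ | $N^{-2H}$ |
| Best interval valid for all independent $W$ | $N^{-H-1/2}$ | $(N\sqrt{\log N})^{-1}$ | $N^{-2H}$ |
| Best interval valid under $(H_4)$, $\Gamma>1$ | $N^{-2H}$ | $N^{-1}$ | $N^{-2H}$ |

**Times driven by the noise.** Given $W$, let the times be Poisson with intensity $N\lambda(s)$. Here $\lambda$ may be any unknown functional of the whole path $W$ with $\gamma^{-1}\le\lambda\le\gamma$. The density of $\xi$ is $\prod_i\lambda(\tau_i)\exp(-N\int_0^{\tau_N}\lambda)$. So $(H_4)$ and $(H_5)$ hold with $f(x)=e^{-x}$ and $\Gamma=\gamma^4e^{3(\gamma-1)}$.

**Gamma gaps.** Independent gamma gaps with shape $\beta$ satisfy all five hypotheses. The LSE has the optimal rate exactly when $H\le1/2$, $\beta\ge H/(1-H)$ and $(H,\beta)\ne(1/2,1)$.

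**NSD log-normal gaps.** Gaps of this type are the main example in [5]. They satisfy $(H_1)$ to $(H_3)$ with $\beta=\infty$. In general they do not satisfy $(H_4)$, but the conclusion remains true.

**Proposition 3.1.** *Let $\xi_i=e^{X_i-1/2}$, where $X$ is centred Gaussian with covariance $S$. Suppose that $S_{ii}=1$, $S_{ik}\le0$ for $k\ne i$, and $\sum_{k\ne i}|S_{ik}|\le s$ for a fixed $s<1$. Take for $\theta_j$ the minimum of the left side of (2.3). Then the bounds of Theorem 2.4(i) hold.*

These results identify orders of magnitude. We do not claim that the constants in the intervals are optimal.

## 4. Proofs

Subsection 4.1 collects facts about the triples and about fractional Brownian motion, and Subsection 4.2 deduces the theorems. The letters $c$ and $C$ stand for positive constants that do not depend on $N$. We put $0/0=0$.

### 4.1 Auxiliary results

**Lemma 4.1.** *The maps that permute the values of $K_j$ and keep $\mathcal G$ and the other $K_l$ fixed preserve Lebesgue measure. Consequently (2.2) holds.*

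*Proof.* Under Lebesgue measure on $(0,1)^2$, the digit pairs $(u_r,v_r)$ are independent and uniform on $\{0,1,2\}^2$. The maps $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(v,u\star v)$ act bijectively on each digit pair, so they preserve this measure. They generate a group of order six, whose orbits are the six ordered pairs taken from a triple. The Jacobian between times and relative positions depends only on the block endpoints. Hence, under Lebesgue measure, all values of $K$ have the same weight given $\mathcal G$. Multiplying by $p_W$ gives (2.2). ∎

**Lemma 4.2.** *Let $X_1,\dots,X_m$ be independent, each being a uniformly chosen entry of a fixed triple of real numbers with sum zero. Then*

$$\mathbb E\exp\frac{(\sum_jX_j)^2}{12\sum_jX_j^2}\le2 .$$

*Proof.* Label the entries so that $|x_j|\le|y_j|\le|z_j|$. Then $|z_j|\le2|y_j|$. Let $A$ be the set of $j$ for which the chosen entry is $y_j$ or $z_j$. Write $\sum X_j=S_1+S_2$, where $S_1=\mathbb E(\sum X_j\mid A)$.

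The terms of $S_1$ are independent and centred, with values $x_j$ and $-x_j/2$. Given $A$, the sum $S_2$ consists of the numbers $(y_j-z_j)/2$, $j\in A$, with independent symmetric signs. Put

$$v_1^2=\tfrac9{16}\sum_jx_j^2,\qquad v_2^2=\tfrac14\sum_{j\in A}(y_j-z_j)^2,\qquad T_i=S_i/v_i .$$

Hoeffding's lemma gives $\mathbb Ee^{\lambda T_1}\le e^{\lambda^2/2}$ and $\mathbb E(e^{\lambda T_2}\mid A)\le e^{\lambda^2/2}$. Integrating over $\lambda\sim N(0,1/2)$ yields $\mathbb Ee^{T_1^2/4}\le\sqrt2$ and $\mathbb E(e^{T_2^2/4}\mid A)\le\sqrt2$. As $T_1$ is a function of $A$, we get $\mathbb Ee^{(T_1^2+T_2^2)/4}\le2$.

We have $|x_j|\le|X_j|$ for all $j$, and $|y_j-z_j|\le3|X_j|$ for $j\in A$. Thus $v_1^2+v_2^2\le3\sum X_j^2$. The Cauchy–Schwarz inequality gives $(\sum X_j)^2\le3(T_1^2+T_2^2)\sum X_j^2$, and the claim follows. ∎

**Lemma 4.3.** *Assume $(H_4)$ and $(H_5)$. There is $c_0>0$ such that*

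$$\mathbb P(d_j\le x,\ \theta_j\ge c_0\mid W,\text{ earlier blocks})\ge c_0F(x)$$

*for $x=1$, and for all $x\in(0,1]$ if $\beta<\infty$. Also, $\min_{j\in J}s_{j1}\ge c$ with probability tending to one.*

*Proof.* Let $\ell\ge1$ be the least integer with $3^{-\ell}\le x$. Let $E_j$ be the event on which:

- the rescaled length of block $j$ lies in $[1/2,1]$;
- $u$ and $v$ share their first $\ell$ digits, the first of which is $1$;
- the next two digits are $0,1$ for $u$ and $1,1$ for $v$.

On $E_j$, the number $u\star v$ has the same first $\ell$ digits, followed by $2,1$. For each of the three values of $K_j$, the outer rescaled gaps therefore lie in $[1/6,1]$, and the middle one lies in $[3^{-\ell-2},3^{-\ell}]$. Hence $d_j\le x$, and the three $\phi_{jk}$ are comparable, which gives $\theta_j\ge c$.

In the rescaled gaps, $E_j$ has Lebesgue measure of order $3^{\ell-1}3^{-2(\ell+2)}\asymp3^{-\ell}$. By $(H_5)$ its conditional probability is at least $c$ if $\ell=1$, and at least $c3^{-\ell\beta}\ge cF(x)$ if $\beta<\infty$. For the last claim, the number of $j\le n/2$ for which $E_j$ occurs with $\ell=1$ dominates a binomial variable with mean of order $N$. ∎

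**Lemma 4.4.** *Assume $(H_1)$ and $(H_3)$. Let $\phi$ be a finite sum of products $\prod_ig_i(x_i)$ of nonnegative nonincreasing functions, bounded on $(0,\infty)$. Then, for all real $b$ and $c_i$,*

$$\mathbb E\phi(\xi)\le\mathbb E\phi(\xi^*),\qquad \mathbb E(\phi(\xi)-b)_+^2\le\mathbb E(\phi(\xi^*)-b)_+^2,\qquad \operatorname{Var}\sum_ic_i\xi_i\le C\sum_ic_i^2 .$$

*In particular, $\tau_N\to1$ and $\tau_{\lceil N/2\rceil}\to1/2$ in probability.*

*Proof.* A single product satisfies $\phi(x\wedge y)\phi(x\vee y)=\phi(x)\phi(y)$, and $\phi(x\wedge y)$ is the largest of these four values. So it is superadditive, and so is a sum of such products. The pair $(\phi(x\wedge y),\phi(x\vee y))$ then weakly majorises $(\phi(x),\phi(y))$. Thus every nondecreasing convex function of $\phi$ is superadditive, which gives the first two bounds. Since $x_ix_k$ is superadditive, the gaps have nonpositive covariances. Treating positive and negative $c_i$ separately gives the third bound. ∎

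For a step function $g$ with compact support, let $Q(g)=\operatorname{Var}\int g\,dB^H$. Fix the times, put $\Delta_i=(\tau_{i-1},\tau_i]$, and let $\Sigma$ be the covariance matrix of the increments of $B^H$ over the $\Delta_i$. For $y\in\mathbb R^N$ define

$$\|y\|_*=(y^\top\Sigma^{-1}y)^{1/2}=\sup\Big\{\sum_ig_iy_i:\ Q\Big(\sum_ig_i1_{\Delta_i}\Big)\le1\Big\}.$$

Then $\|\tau\|_*^2$ is the conditional Fisher information for $a$. Let $\mathcal D_\ell$ be the family of index sets $\{r2^\ell+1,\dots,(r+1)2^\ell\}$ contained in $\{1,\dots,N\}$. For such a set $B$, put $y(B)=\sum_{i\in B}y_i$ and $I_B=\bigcup_{i\in B}\Delta_i$.

**Lemma 4.5.** *The following hold for all choices of the times, with $C$ depending only on $H$.*

*(a) If the step functions $g^{(k)}$ have integral zero and live on disjoint intervals, then $Q(\sum_kg^{(k)})\le2\sum_kQ(g^{(k)})$.*

*(b) If $H\ge1/2$, then $\|y\|_*^2\le C\sum_iy_i^2t_i^{-2H}$.*

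*(c) If $H<1/2$, then $\|y\|_*\le C\sum_{\ell\ge0}\big(\sum_{B\in\mathcal D_\ell}y(B)^2|I_B|^{-2H}\big)^{1/2}$.*

*Proof.* The case $H=1/2$ is immediate. Otherwise, for some $c_H>0$,

$$Q(g)=\begin{cases}c_H\iint(g(s)-g(t))^2|s-t|^{2H-2}\,ds\,dt,&H<1/2,\\[2pt] c_H\iint\big(\int_s^tg\big)^2|s-t|^{2H-4}\,ds\,dt,&H>1/2.\end{cases}$$

Indeed, for the indicator of an interval $I$ each integral is finite, and by scaling it is proportional to $|I|^{2H}$. Polarisation extends the identity to step functions.

In (a), at most two of the $g^{(k)}$ contribute for each $(s,t)$, which gives the bound. For (b), restricting the integral to the squares $\Delta_i\times\Delta_i$ gives $Q(\sum g_i1_{\Delta_i})\ge c\sum g_i^2t_i^{2H}$.

For (c), let $g=\sum g_i1_{\Delta_i}$. Let $g_I$ be its mean on $I$, with $g_{\mathbb R}=0$, and let $Q_I$ be the integral restricted to $I\times I$. If $I\subset I'$ and $|I'|\le2|I|$, Jensen's inequality gives

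$$|g_I-g_{I'}|\le C|I|^{-H}Q_{I'}^{1/2}. \tag{4.1}$$

Summing along a chain of intervals of doubling lengths extends (4.1) to every interval $I'\supset I$, including $\mathbb R$.

For $B\in\mathcal D_\ell$, put $I_B^+=I_{B'}$ if $B\subset B'\in\mathcal D_{\ell+1}$, and $I_B^+=\mathbb R$ if there is no such $B'$. The second case occurs at most once per level, so $\sum_{B\in\mathcal D_\ell}Q_{I_B^+}\le3Q(g)$. By telescoping,

$$\sum_ig_iy_i=\sum_\ell\sum_{B\in\mathcal D_\ell}y(B)\big(g_{I_B}-g_{I_B^+}\big).$$

Now apply (4.1) and the Cauchy–Schwarz inequality on each level. ∎

Let $G(x)=Nx^2/2$ if $H<1/2$ and $G=0$ if $H\ge1/2$. Put

$$e_i=\tau_i-G(\tau_i)+G(\tau_{i-1}). \tag{4.2}$$

**Proposition 4.6.** *Under $(H_1)$ to $(H_3)$, $\|e\|_*=O_{\mathbb P}(\rho_N)$. Moreover, both $\|\tau\|_*/r_N$ and its reciprocal are bounded in probability.*

*Proof.* Let

$$M(q)=\mathbb E(\xi_1\vee q)^{-2H}=2H\int_q^\infty F(x)x^{-2H-1}dx .$$

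If $\beta>2H$, then $M(0)<\infty$. If $\beta\le2H$ and $q=(\lambda/N)^{1/\beta}$ with $\lambda>0$ fixed, then $N^{1+2H}M(q)\asymp\rho_N^2$.

*Upper bounds.* Take $q=0$ in the first case and $q=(\lambda/N)^{1/\beta}$, with $\lambda$ small, in the second. The event $\Omega_0=\{\tau_N\le2,\ \min_i\xi_i\ge q\}$ has probability at least $1-C\lambda-o(1)$. If $H\ge1/2$, then $e=\tau$, and Lemma 4.5(b) gives $\mathbb E(1_{\Omega_0}\|\tau\|_*^2)\le CN^{1+2H}M(q)$, as required.

Let $H<1/2$. Take $B=\{p+1,\dots,p+k\}$ with $k=2^\ell$. Put $T_B=\sum_{i\in B}\xi_i$, and let $m_B$ be the midpoint of $I_B$. Then

$$e(B)=\sum_{i\in B}\tau_i-T_Bm_B=(k-T_B)m_B+\frac1N\sum_{r=1}^k\Big(\frac k2+1-r\Big)\xi_{p+r}.$$

By Lemma 4.4, $\mathbb E(k-T_B)^2\le Ck$. The last term has mean $k/(2N)$ and variance at most $Ck^3/N^2$. So $\mathbb E(1_{\Omega_0}e(B)^2)\le Ck$.

Choose $\kappa\in(0,1)$ with $\mathbb E\exp(\kappa-\xi_1)<1$. On $\Omega_0\cap\{T_B<\kappa k\}$ we have $|e(B)|\le2k$ and

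$$T_B^{-2H}\le(\xi_{p+1}\vee q)^{-2H}\exp(\kappa k)\prod_{r=2}^k\exp(-\xi_{p+r}).$$

By Lemma 4.4 the right side has mean at most $C\exp(-ck)M(q)$. Combining the cases $T_B\ge\kappa k$ and $T_B<\kappa k$, and summing over at most $N/k$ sets, we get

$$\mathbb E\Big(1_{\Omega_0}\sum_{B\in\mathcal D_\ell}e(B)^2|I_B|^{-2H}\Big)\le CN^{1+2H}M(q)\,2^{-2H\ell}.$$

Lemma 4.5(c) now gives $\|e\|_*=O_{\mathbb P}(\rho_N)$.

On $\Omega_0$ we also have $0\le(\tau-e)(B)\le2N|I_B|$. Since $\mathbb E|I_B|^2\le C(k/N)^2$, Jensen's inequality gives $\mathbb E\sum_{B\in\mathcal D_\ell}|I_B|^{2-2H}\le C(2^\ell/N)^{1-2H}$. Only levels with $2^\ell\le N$ occur, so Lemma 4.5(c) yields $\|\tau-e\|_*=O_{\mathbb P}(N)$. Hence $\|\tau\|_*=O_{\mathbb P}(r_N)$.

*Lower bounds.* The test function $1_{(0,\tau_N]}$ gives $\|\tau\|_*\ge\tau_N^{-H}\sum_i\tau_i\ge cN$ with probability tending to one.

Since $F$ is not degenerate, there are $0<x_1<x_2$ with $F(x_1)>0$ and $p_0=\mathbb P(\xi_1\ge x_2)>0$. For $q\in(0,x_1]$ with $F(q)>0$, put

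$$w(x)=(x\vee q)^{-2H}1_{x\le x_1},\qquad\mu=\int w\,dF,\qquad v_i=w(\xi_i)1_{\xi_{i-1}\ge x_2}.$$

In the rest of this proof, sums run over the $N'\asymp N$ even indices $i\in(N/2,N]$. Use the test function

$$g=\sum v_i\Big(1_{\Delta_i}-\frac{t_i}{t_{i-1}}1_{\Delta_{i-1}}\Big).$$

Each term has integral zero. If $v_i>0$, then $t_i/t_{i-1}\le x_1/x_2<1$, so the term has $Q$ at most $4v_i^2t_i^{2H}\le4N^{-2H}v_i$. By Lemma 4.5(a), $Q(g)\le8N^{-2H}\sum v_i$. The pairing of $g$ with $\tau$ is at least $(1-x_1/x_2)\tau_{\lceil N/2\rceil}\sum v_i$. So, with probability tending to one,

$$\|\tau\|_*^2\ge cN^{2H}\sum v_i .$$

Write $\sum v_i=A-A'$, where $A=\sum w(\xi_i)$ and $A'=\sum w(\xi_i)1_{\xi_{i-1}<x_2}$. We have $\mathbb EA=N'\mu$. By Lemma 4.4, both $\operatorname{Var}A$ and $\mathbb E(A'-(1-p_0)N'\mu)_+^2$ are at most $N'\int w^2dF\le N'q^{-2H}\mu$. Since $\mu\ge q^{-2H}F(q)$, Chebyshev's inequality gives

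$$\mathbb P\Big(\sum v_i<p_0N'\mu/2\Big)\le\frac C{NF(q)} .$$

If $\beta>2H$, take $q=x_1$. Otherwise take $q=(\lambda/N)^{1/\beta}$ with $\lambda$ large. The exceptional probability is then at most $C/\lambda$, and $\mu\ge M(q)-x_1^{-2H}\sim M(q)$. In both cases $N^{1+2H}\mu\asymp\rho_N^2$, so $\rho_N/\|\tau\|_*$ is bounded in probability. ∎

### 4.2 Proofs of Theorems 2.2 to 2.5 and Proposition 3.1

**Proof of Theorem 2.2.** Given the times, the estimator $\tau^\top\Sigma^{-1}Y/\|\tau\|_*^2$ is normal with mean $a$ and variance $\|\tau\|_*^{-2}$. The first claim follows from Proposition 4.6.

Two normal laws with covariance $\Sigma$ whose means differ by $y$ are within $\|y\|_*$ in total variation. Fix an integer $L$ and put $a_k=2ck/r_N$ for $0\le k<L$. The events $\{|\tilde a-a_k|<c/r_N\}$ are disjoint, so one of them has $\mathbb P_{a_0}$-probability at most $1/L$. Its $\mathbb P_{a_k}$-probability is at most

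$$1/L+\mathbb E\min(1,\,2cL\|\tau\|_*/r_N).$$

Let $N\to\infty$, then $c\to0$, then $L\to\infty$. ∎

**Proof of Theorem 2.3.** We condition on $\mathcal G$ and $W$ throughout.

*The set $\mathcal C^\circ$.* The selected blocks are now fixed. Put $\zeta_j=\bar Y_j/\bar\tau_j-a=\bar\varepsilon_j/\bar\tau_j$. If $a\notin\mathcal C^\circ$, all the selected $\zeta_j$ are nonzero, and

$$\zeta_{j_r}/\zeta_{j_1}\in[3/4,4/3],\qquad2\le r\le m. \tag{4.3}$$

Condition also on $K_{j_1}$, and assume $\zeta_{j_1}\ne0$. For $j=j_r$, let $y_k$ be the ratio in (4.3) when $K_j=k$. Increments of $W$ are additive, so

$$y_2=y_1+(s_{j2}/s_{j3})\,y_3 .$$

If $y_1,y_3\ge3/4$, then $y_2\ge\frac34\cdot\frac95>\frac43$. Thus at least one value of $K_j$ violates (4.3). Revealing $K_{j_2},\dots,K_{j_m}$ in turn and using (2.3), we find that (4.3) has probability at most $\prod_{r=2}^m(1-\theta_{j_r})\le\alpha$.

*The set $\mathcal C(w)$.* Let $X_j=(-1)^{K_j+1}w_j\bar\varepsilon_j$. Its three possible values are $w_j$ times

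$$W_{s_{j3}}-W_{s_{j2}},\qquad W_{s_{j1}}-W_{s_{j3}},\qquad W_{s_{j2}}-W_{s_{j1}},$$

and they sum to zero. Put $S=\sum_jw_j\eta_j\bar\varepsilon_j$ and $V^2=\sum_jX_j^2$.

Take independent uniform variables $U_j$ on $[0,1]$, and call $j$ retained if $U_j\le\theta_j/\pi_j$. Given $(K_l,U_l)_{l<j}$, the event that $j$ is retained and $K_j=k$ has probability $\theta_j$ for each $k$. This does not depend on the past. Hence, given the set of retained indices, the retained $K_j$ are independent and uniform.

Let $\tilde S$ be the sum of the retained $X_j$. Their sum of squares is at most $V^2$, so Lemma 4.2 gives $\mathbb E\exp(\tilde S^2/(12V^2))\le2$. Now $\mathbb E(\tilde S\mid K)=S$, and $V$ is a function of $K$. By Jensen's inequality,

$$\mathbb E\exp\frac{S^2}{12V^2}\le2. \tag{4.4}$$

Therefore $\mathbb P(a\notin\mathcal C(w))=\mathbb P(|S|>zV)\le\alpha$. A union bound gives the claim for $\mathcal C_N$. ∎

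**Proof of Theorem 2.5(i).** Let $x_N=(\lambda/N)^{1/\beta}$, and choose an integer $m_0$ with $(1-c_0)^{m_0-1}\le\alpha$. By Lemma 4.3, the number of $j\in J$ with $d_j\le x_N$ and $\theta_j\ge c_0$ dominates a binomial variable with mean at least $c\lambda$. With probability tending to one, all these blocks satisfy $s_{j1}\ge c$ and $s_{j3}\le\frac54s_{j1}$.

For large $\lambda$ there are at least $m_0$ of them with probability close to one. On that event $m$ exists, and every selected block has $\xi_{3j-1}\le d_j\le x_N$. Hence

$$R(\mathcal C^\circ)\le7\max_{r\le m}|\zeta_{j_r}|\le C\max\{|\varepsilon_i|:\ \xi_i\le x_N\}.$$

The maximum is at most $\lceil\lambda^{1/\beta}\rceil\,\omega_W(N^{-1-1/\beta})$, which proves the first bound. Under the additional assumptions,

$$\mathbb E\sum_i\varepsilon_i^21_{\xi_i\le x_N}\le\sigma^2NF(x_N)(x_N/N)^{2H}\le C_\lambda\sigma^2N^{-2H-2H/\beta},$$

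which proves the second. ∎

**Proof of Theorem 2.4.** (i) Let $w=w^{(1)}$, or let $w=w^{(2)}$ and $\beta<\infty$. Put $\mu=\int w\,dF$ and $\nu=\int w^2dF$. For $w^{(1)}$ these are positive constants. For $w^{(2)}$ we have $\mu\asymp\log N$ and $\nu\le2N$. In both cases $\sqrt{N\nu}=o(N\mu)$. Since $w$ is nonincreasing and $d_j\ge\xi_{3j-1}$, we have $\mathbb E\sum_jw_j^2\le N\nu$.

Integrating Lemma 4.3 over the level sets of $w$ gives $\mathbb E(\theta_jw_j\mid\text{earlier blocks})\ge c_0^2\mu$ for $j\in J$. The variable $\theta_jw_j$ depends only on the gaps of block $j$, and the centred sum is a martingale with variance at most $N\nu$. So, with probability tending to one,

$$\sum_j\theta_jw_j\ge cN\mu. \tag{4.5}$$

Next,

$$\mathbb E(\eta_j\bar\tau_j\mid\mathcal G,K_1,\dots,K_{j-1})=\theta_j(s_{j3}-s_{j3}+s_{j2})=\theta_js_{j2}.$$

Given $\mathcal G$, the difference between $D=\sum_jw_j\eta_j\bar\tau_j$ and $\sum_jw_j\theta_js_{j2}$ therefore has second moment at most $\tau_N^2\sum_jw_j^2$. This quantity also bounds $U^2=\sum_jw_j^2\bar\tau_j^2$. Since $\min_{j\in J}s_{j2}\ge c$ with probability tending to one, (4.5) gives $D-zU\ge cN\mu$ with probability tending to one.

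For $b\in\mathcal C(w)$, the triangle inequality gives $|b-a|D-|S|\le zV+z|b-a|U$. By (4.4), $S=O_{\mathbb P}(V)$. Thus

$$R(\mathcal C(w))=O_{\mathbb P}\big(V/(N\mu)\big).$$

For $w^{(1)}$ we have $V\le\sqrt N\,\omega_W(1/N)$, which gives $R(\mathcal C_N)=o_{\mathbb P}(N^{-1/2})$. Under (2.1),

$$\mathbb EV^2\le\sigma^2N^{1-2H}\int w(x)^2x^{2H}dF(x).$$

There are three cases.

- If $\beta>2H$, use $w^{(1)}$, for which the integral is at most $1$.
- If $\beta=2H$, use $w^{(2)}$. Here $x^{2H}\asymp F(x)$ on $(0,1]$, so the integral is at most $C\mu\asymp\log N$.
- If $\beta<2H$, use Theorem 2.5(i).

Each case gives $R(\mathcal C_N)=O_{\mathbb P}(\sigma/\rho_N)$.

(ii) Compare slope $a$ and noise $B^H$ with slope $a+h$ and noise $B^H-hG$. Conditioning on the noise shows that $\mathcal C'_N$ has coverage at least $1-\alpha$ in both models. Given the times, both data vectors are normal with covariance $\Sigma$, and their means differ by $he$. So, in the first model,

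$$\mathbb P(a\in\mathcal C'_N,\ a+h\in\mathcal C'_N)\ge1-2\alpha-\mathbb E\min(1,h\|e\|_*).$$

Take $h=c/\rho_N$ and apply Proposition 4.6.

For Remark 2.7, take instead a continuous $G$ equal to $i(i+1)/(2N)$ on $\{x:|Nx-i|\le\frac14\}$ for each $i\ge0$. Then (4.2) gives $e_i=\tau_i-i/N$, and Lemma 4.5(b) gives $\|e\|_*\le CN^{H-1/2}$. ∎

**Proof of Theorem 2.5(ii).** We work on $[0,2]$ and extend all functions by their value at $2$. Let $(\Lambda_\nu)$ be the Schauder basis. It consists of $1$ and $x/2$, assigned level $0$, and at each level $l\ge0$ the tents of height $1$ on the dyadic intervals of length $2^{1-l}$. Write $l(\nu)$ for the level. With independent variables $L_\nu$ of density $e^{-|x|}/2$, put

$$W=\sum_\nu2^{-Hl(\nu)}L_\nu\Lambda_\nu .$$

Almost surely the largest $|L_\nu|$ at level $l$ is $O(l)$, so the series converges uniformly. Condition (2.1) holds because

$$\mathbb E|W_t-W_s|^2\le C\sum_l2^{-2Hl}\min(1,2^l|t-s|)^2\le C|t-s|^{2H}.$$

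For a continuous $g$ with Schauder coefficients $g_\nu$, let $[g]=\sum_\nu2^{Hl(\nu)}|g_\nu|$. If $[g]<\infty$, the law of $W-g$ has density

$$\exp\sum_\nu\big(|L_\nu|-|L_\nu+2^{Hl(\nu)}g_\nu|\big)$$

with respect to the law of $W$. The densities for $g$ and $g'$ have ratio at most $e^{[g-g']}$.

Let $\delta=\kappa N^{-1-1/\beta}$ with $\kappa\in(0,1)$. Let $\chi_s$ equal $0$ up to $s-\delta$, equal $1$ from $s$ on, and be linear in between. A tent coefficient of $\chi_s$ vanishes unless the tent contains one of the two kinks in its interior. So at level $l$ at most two tent coefficients are nonzero, and each has size at most $\min(1,2^{-l}/\delta)$. It follows that $[\chi_s]\le C_1\delta^{-H}$. Put

$$g_\tau=\sum_{i=1}^N(\tau_i\wedge2)\chi_{\tau_i},\qquad h=\frac{\delta^H\log\Gamma}{8C_1},\qquad W'=W-hg_\tau .$$

Changing one block while keeping its sum moves only two of the times. The resulting vector $\tau'$ satisfies $h[g_\tau-g_{\tau'}]\le\log\Gamma$. By Bayes' formula, the joint law of $W'$ and the times satisfies $(H_4)$.

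On the event $\{\tau_N\le2,\ \min_it_i\ge\delta\}$ we have $g_\tau(\tau_i)-g_\tau(\tau_{i-1})=\tau_i$ for all $i$. There, slope $a+h$ with noise $W'$ produces exactly the same data as slope $a$ with noise $W$. The event has probability at least $1-C\kappa^\beta-o(1)$. Hence, with noise $W$,

$$\mathbb P(a\in\mathcal C'_N,\ a+h\in\mathcal C'_N)\ge1-2\alpha-C\kappa^\beta-o(1).$$

Since $h$ is a constant multiple of $\kappa^HN^{-H-H/\beta}$, letting $\kappa\to0$ proves the claim. ∎

**Proof of Proposition 3.1.** Only $w^{(1)}$ is needed, and Lemma 4.4 gives $\min_{j\in J}s_{j1}\ge c$ with probability tending to one. By the proof of Theorem 2.4(i), it suffices to show that (4.5) holds with probability as close to one as we wish, for a small enough $c$.

The eigenvalues of the covariance matrix $S$ lie in $[1-s,2]$, and $P=S^{-1}$ has absolute row sums at most $1/(1-s)$. Let $E_j$ be the event in the proof of Lemma 4.3 with $\ell=1$. In the $X$-coordinates of the block it is a fixed set with nonempty interior. So its indicator dominates a nonzero, nonnegative Lipschitz function. The sum of these functions over $j\in J$ has mean at least $cN$, and variance $O(N)$ by the Gaussian Poincaré inequality. Hence, with probability tending to one, at least $c_1N$ of the events $E_j$, $j\in J$, occur.

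Let $M_k$ be the largest value of $|X_k|$ over all configurations $K$ compatible with $\mathcal G$. The logarithmic ratios of the gaps in a block are Gaussian, with covariance bounded above and below. So $(u,v)$ has a uniformly bounded density. The logarithms of the relative gaps are Lebesgue integrable, and Lemma 4.1 therefore gives $\mathbb EM_k\le C$.

Up to a constant, the log-density of $\xi$ is $-\frac12X^\top PX-\sum_iX_i$. On $E_j$, the coordinates of block $j$ are bounded in all three configurations. Whatever the other $K_l$ are, changing $K_j$ thus changes the log-density by at most $C\Xi_j$, where

$$\Xi_j=1+\sum_{i=3j-2}^{3j}\sum_k|P_{ik}|M_k,\qquad\mathbb E\Xi_j\le C .$$

So $\theta_j\ge e^{-C\Xi_j}/3$ on $E_j$. By Markov's inequality, with probability at least $1-C/\lambda$, fewer than $c_1N/2$ blocks have $\Xi_j>\lambda$. On the intersection of the two events, $\sum_j\theta_jw_j^{(1)}\ge c_1e^{-C\lambda}N/6$, as required. ∎
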